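\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\begin{center}\bfseries\Large
Necessary and Sufficient LMI Conditions for Global Stability
of Generic PWM DC-DC Buck Converters
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
{\em We study an unsaturated periodic mode of a buck converter with a Hurwitz linear part and a latched pulse-width modulator, and construct a family of semidefinite feasibility problems for it. If one of them is feasible, the mode is globally exponentially stable. This happens whenever Churilov's LMI criterion is satisfied. Under an explicit generic condition on the eigenvalues of the linear part, and for all input voltages outside an at most countable set, feasibility of some problem of the family is also necessary for global asymptotic stability.}
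\end{abstract}

\section{Introduction}

A buck converter lowers a DC voltage by chopping and filtering it. Under pulse width modulation (PWM) a clock closes the switch, and the switch opens when a control signal first meets a ramp. The intended operating mode is a periodic solution of the closed loop system. Such systems can also have subharmonic and chaotic solutions \cite{BBC98,ZM03}, so linearization does not show whether the mode is reached from every initial state.

Global stability has been studied mainly in two ways. The first is Gelig's averaging method \cite{Gel82,GC98}. Churilov \cite{Chu06} used it to obtain a linear matrix inequality (LMI) that guarantees global asymptotic stability of the mode. The second works with an exact discrete time model. The closest results of this kind are due to Alm\'er, J\"onsson, Kao and Mari \cite{AJKM07}, who find quadratic and piecewise quadratic Lyapunov functions from coupled LMIs. Related tests for other switched systems are given in \cite{GMD03,CA22}. All these criteria are sufficient conditions.

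There is an obstacle to proving necessity. When the control signal touches the ramp without crossing it, the pulse width depends discontinuously on the state. A discontinuous map may be globally stable and have no continuous Lyapunov function \cite{KT04,LHT09}. The converse theorem of Kellett and Teel \cite{KT04} requires stability of a set-valued regularization of the map, and the regularization has solutions that the converter does not have.

The aim of this paper is to turn the stability theorem of \cite{Chu06} into a necessary and sufficient condition for generic converters. As in that work, the linear part is Hurwitz and the mode is unsaturated. We first construct a family of LMIs that characterizes exponential stability of the regularized system and covers every case covered by \cite{Chu06}. This part adapts known ideas: sum of squares certificates \cite{Par00,SH06}, smoothing of Lyapunov functions \cite{KT04} and their polynomial approximation \cite{Pee09}.

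The main step removes the obstacle described above. Suppose that the eigenvalues of the linear part are simple, no three of them have the same real part, and none is in resonance with the clock. We prove that, for all but countably many input voltages, global asymptotic stability of the converter implies exponential stability of its regularization. The proof combines a recurrence argument with Ax's transcendence theorem \cite{Ax71}. The order of the linear part is arbitrary, and the switching frequency need not be high.

\section{Preliminaries}

\subsection{Power Stage}

In continuous conduction the output voltage $U$ of the basic power stage obeys
\begin{equation}\label{stage}
LC_0\,U''+\frac LR\,U'+U=V_sf .
\end{equation}
The constants $L$, $C_0$, $R$ and $V_s>0$ are the inductance, the capacitance, the load and the input voltage. The function $f$ equals 1 when the switch is closed and 0 when it is open.

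\subsection{Pulse-Width Modulation}

Let $T$ be the switching period. In the $n$th period, $n=0,1,\ldots$, we have $f=1$ on $[nT,nT+\tau_n)$ and $f=0$ for the remaining time. Given a control signal $\sigma$, the width $\tau_n$ is the least $t\in[0,T]$ such that
$$
\sigma(nT+t)\le\sigma_1+\sigma_*t/T,
$$
and $\tau_n=T$ if there is no such $t$. Here $\sigma_*>0$. This is the latched natural modulation considered in \cite{Chu06}. We write $f=M\sigma$.

\subsection{Control Loop}

A power stage with a linear sensor and compensator gives the system
\begin{equation}\label{sys}
\frac{dx}{dt}=Ax+Bf,\qquad \sigma=Cx+\psi,\qquad f=M\sigma,
\end{equation}
where $x\in\mathbb R^m$ and $A$ is Hurwitz. A constant term in the first equation is removed by a shift of $x$. The input voltage enters only through $B=V_sB_0$.

{\em From now on time is measured in switching periods, so that $T=1$.} This amounts to replacing $A$, $B$ by $TA$, $TB$. If a period starts at the state $x$, then during the pulse the control signal exceeds the ramp by
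$$
\Gamma(x,t)=Ce^{At}x+C(e^{At}-I)A^{-1}B+\psi-\sigma_1-\sigma_*t .
$$
At the clock instants we have
\begin{equation}\label{map}
x(n+1)=e^Ax(n)+\bigl(e^A-e^{A(1-\tau_n)}\bigr)A^{-1}B .
\end{equation}

\subsection{Relaxed Solutions}\label{relax}

Call a width $\tau\in[0,1]$ {\em admissible} for $x$ if
\begin{equation}\label{adm}
\tau\,\Gamma(x,t)\ge0\quad(0\le t\le\tau),\qquad (1-\tau)\,\Gamma(x,\tau)\le0 .
\end{equation}
The admissible pairs $(x,\tau)$ form a closed set, and the modulator always selects the least admissible width. A {\em relaxed solution} is obtained by allowing any admissible width in each period. Thus a relaxed solution may ignore a touch of the ramp. Since $A$ is Hurwitz, every relaxed solution is bounded.

We say that period $n$ has a {\em clock contact} if $\Gamma(x(n),0)=0$. It has a {\em tangential contact} if
$$
\Gamma(x(n),s)=\partial_t\Gamma(x(n),s)=0\quad\mbox{for some } s\in[0,1].
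$$
Suppose that $\tau_n$ exceeds the least admissible width $s$. Then $\Gamma(x(n),\cdot)$ is nonnegative on $[0,\tau_n]$ and vanishes at $s$. This is a clock contact if $s=0$, and a tangential contact otherwise. Hence a relaxed solution without contacts is a solution of (\ref{sys}).

\section{Operating Modes}

By a {\em mode} we mean a 1-periodic solution $x^0$, $\sigma^0$, $f^0$ of (\ref{sys}) that is unsaturated, i.e., whose pulse width $D$ lies in $(0,1)$. Conditions for its existence are given in \cite{Chu06}. A mode is {\em globally asymptotically stable} if it is Lyapunov stable and every solution of (\ref{sys}) satisfies $x(t)-x^0(t)\to0$ and $\tau_n\to D$. This is the conclusion of Theorem~4.1 of \cite{Chu06}. It does not involve relaxed solutions.

Put $\gamma=-\partial_t\Gamma(x^0(0),D)\ge0$, and call the mode {\em transversal} if $\gamma>0$. In that case, for a small $\varepsilon>0$ and all $x$ near $x^0(0)$, the function $\Gamma(x,\cdot)$ is positive on $[0,D-\varepsilon]$ and crosses zero with a negative slope in $(D-\varepsilon,D+\varepsilon)$. So the admissible width is unique and analytic in $x$ near $x^0(0)$. The Jacobian matrix of (\ref{map}) at $x^0(0)$ is
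$$
J=e^A+\gamma^{-1}e^{A(1-D)}BCe^{AD},
$$
and it is similar to $e^A(I+BC/\gamma)$.

\begin{theorem}\label{T1}
Let the eigenvalues of the Hurwitz matrix $A$ be simple, and let all parameters except $V_s$ be fixed. For all but finitely many $V_s>0$, every mode is transversal and its matrix $J$ has no eigenvalue on the unit circle.
\end{theorem}

\section{Stability Conditions}

We first recall the hypothesis of Theorem~4.1 of \cite{Chu06}, written by means of a Schur complement and with $T=1$. Let $|d\sigma^0/dt|\le L_1$. It is required that for some $H\succ0$, $\varepsilon>0$, $\nu>0$ and all $(Y,u,v)\ne0$
\begin{equation}\label{old}
2Y^\top H(AY+ABu+Bv)<F(Y,u,v),
\end{equation}
where
\begin{align*}
F(Y,u,v)={}&-vCY+3\nu u^2+(\sigma_*-L_1-\nu-\varepsilon-|CB|)\,v^2\\
&-\frac1{\pi^2\varepsilon}\,[C(AY+ABu+Bv)]^2 .
\end{align*}

Our conditions use the deviations $y_n=x(n)-x^0(0)$ and $v_n=\tau_n-D$. Define
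$$
b(w)=\int_D^{D+w}e^{A(1-s)}B\,ds,\qquad h(y,w)=\Gamma(x^0(0)+y,\,D+w).
$$
Then $y_{n+1}=e^Ay_n+b(v_n)$. Fix a positive number $\rho\ge2\int_0^\infty|e^{At}B|\,dt$.

For $N\ge1$ let $b_N$, $h_N$ be the Taylor polynomials of $b$, $h$ of degree $N$ in $w$ at $w=0$. For $|y|\le\rho$ and $-D\le w\le1-D$, Taylor's formula gives
\begin{equation}\label{taylor}
|b(w)-b_N(w)|\le\delta_N|w|,\qquad |h(y,w)-h_N(y,w)|\le\delta_N|w|,
\end{equation}
where
$$
\delta_N=\frac{\|A\|^Ne^{\|A\|}}{(N+1)!}\,
\max\bigl\{|B|,\ |C|\,(\|A\|\rho+|Ax^0(0)+B|)\bigr\}\to0 .
$$
Introduce the following polynomials in $\xi=(y,z,v)\in\mathbb R^{2m+1}$, in which $z$ stands for the next value of $y$:
\begin{gather*}
g_0=1,\quad g_1=(D+v)(1-D-v),\quad g_2=\rho^2-|y|^2,\quad g_3=\rho^2-|z|^2,\\
g_4=\delta_N^2v^2-|z-e^Ay-b_N(v)|^2,\qquad g_5=g_1\,[\delta_N^2v^2-h_N(y,v)^2],\\
g_6=(1-D-v)\,[\delta_N-h_N(y,v)],\\
g_{7+j}=(D+v)\,[\delta_N+h_N(y,\ j(D+v)/N-D)],\qquad j=0,\ldots,N .
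\end{gather*}
Let $e_d(\xi)$ be the column of all monomials of degree at most $d$. We look for symmetric matrices $H_j$ and a polynomial $V$ of degree at most $2d$, without constant and linear terms, such that
\begin{equation}\label{lmi}
V(y)-V(z)-|\xi|^2\equiv\sum_{j=0}^{N+7}g_j(\xi)\,e_d(\xi)^\top H_j\,e_d(\xi),\qquad H_j\succeq0 .
\end{equation}
Equating coefficients gives linear equations in the unknowns. So for fixed $N$ and $d$, (\ref{lmi}) is a finite LMI feasibility problem.

\begin{theorem}\label{T2}
Let $A$ be Hurwitz and let $x^0$ be a mode of (\ref{sys}). The following statements are equivalent.
\begin{itemize}
\item[(a)] Problem (\ref{lmi}) is feasible for some $N$, $d$.
\item[(b)] There are $c,\lambda>0$ such that every relaxed solution satisfies
$$
|x(t)-x^0(t)|+|\tau_{\lfloor t\rfloor}-D|\le c\,e^{-\lambda t}\,|x(0)-x^0(0)|,\qquad t\ge0 .
$$
\item[(c)] The mode is transversal, the spectral radius of $J$ is less than one, and $y_n\to0$ for every relaxed solution.
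\end{itemize}
If Churilov's condition (\ref{old}) holds, then (a) holds with $V$ proportional to $y^\top Hy$.
\end{theorem}

Our main theorem returns from relaxed solutions to those of the converter. It uses the following assumption.
\begin{itemize}
\item[(G)] The eigenvalues of $A$ are simple, no three of them have the same real part, and $\mathrm{Im}\,\lambda/\pi$ is irrational for each nonreal eigenvalue $\lambda$.
\end{itemize}
In the original time scale the last number is $T\,\mathrm{Im}\,\lambda/\pi$. Almost every Hurwitz matrix satisfies (G). So does the matrix of (\ref{stage}) whenever $L$, $C_0$, $R$, $T$ are rational and $L\ne4R^2C_0$, because $\pi$ is transcendental.

\begin{theorem}\label{T3}
Let $A$ be a Hurwitz matrix satisfying (G), and fix $B_0$, $C$, $\psi$, $\sigma_1$, $\sigma_*$. There is an at most countable set $\mathcal E$ such that, for every positive $V_s\notin\mathcal E$, a mode of (\ref{sys}) is globally asymptotically stable if and only if (\ref{lmi}) is feasible for some $N$, $d$.
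\end{theorem}

Thus, under (G), any other sufficient condition for global asymptotic stability can add at most countably many input voltages to those covered by (\ref{lmi}). Outside $\mathcal E$, global asymptotic stability is automatically exponential. The theorems give no bound on the required $N$ and $d$.

\section{Numerical Example}

We take the converter of \cite[Section~5]{Chu06}. It is given by (\ref{stage}) with $R=22\,\Omega$, $C_0=47\,\mu$F, $L=20\,$mH, $T=400\,\mu$s and $V_s=20\,$V. The control signal is $\sigma=13.5-U$, and $\sigma_1=4\,$V. With time measured in periods,
\begin{equation}\label{ex}
U''+\beta U'+\alpha U=kf,\qquad \alpha=\frac8{47},\quad \beta=\frac{200}{517},\quad k=\frac{160}{47}.
\end{equation}
The stability range obtained from (\ref{old}) in \cite{Chu06} is $\sigma_*\ge17.78\,$V.

\begin{proposition}\label{P1}
For every $\sigma_*\ge6\,$V this converter has a mode for which statements (a)--(c) of Theorem~\ref{T2} hold.
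\end{proposition}

The proof checks (c) analytically and does not use an LMI solver. We do not claim that $6\,$V is the exact threshold.

No choice of $L_1$ lets (\ref{old}) reach this value. Indeed, substitute $u=0$, $v=1$, $Y=(i\omega I-A)^{-1}B$ into the Hermitian extension of (\ref{old}). This gives $\sigma_*+\mathrm{Re}\,[k/(\alpha-\omega^2+i\beta\omega)]>0$ for all real $\omega$, that is,
$$
\sigma_*>\frac k{\beta(\beta+2\sqrt\alpha)}>7.26\,\mbox{V}.
$$
Hence (a) is a strictly weaker hypothesis than (\ref{old}).

\section{Proofs of the Theorems}

\textbf{Two Known Results.}
The first lemma is the matrix Positivstellensatz of Scherer and Hol \cite{SH06}; see also \cite[Theorem~13]{KS10}. The second is the one-variable case of Ax's theorem \cite{Ax71}.

\begin{lemma}\label{LSH}
Let $g_0=1,g_1,\ldots,g_r$ be real polynomials, and let the sum of some of them have the form $\mathrm{const}-|\xi-\xi_0|^2$. If a symmetric polynomial matrix $Q$ is positive definite on the set where all $g_j\ge0$, then $Q=\sum_jg_jR_j^\top R_j$ for some polynomial matrices $R_j$.
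\end{lemma}

\begin{lemma}\label{LAx}
Let $u_1,\ldots,u_r$, $r\ge1$, be complex power series in one variable that have no constant terms and are linearly independent over $\mathbb Q$. Then the field $\mathbb C(u_1,\ldots,u_r,e^{u_1},\ldots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.
\end{lemma}

Below, $\mu=1/V_s$, $\psi_1=\psi-\sigma_1$, and $\lambda_j$ are the eigenvalues of $A$.

\medskip
\textbf{Proof of Theorem~\ref{T1}:}
Put $\eta=\gamma/V_s$. Find $x^0(0)$ from (\ref{map}) and substitute it into $\Gamma(x^0(0),D)=0$ and into the definition of $\gamma$. We get
\begin{equation}\label{per}
p(D)+\mu(\psi_1-\sigma_*D)=0,\qquad \mu\sigma_*=\eta+p_1(D),
\end{equation}
where
\begin{align*}
p(t)&=C(I-e^A)^{-1}(e^{At}-I)A^{-1}B_0,\\
p_1(t)&=C(I-e^A)^{-1}(e^{At}-e^A)B_0 .
\end{align*}
If $\eta\ne0$, then $J$ is similar to $E(1/\eta)$, where $E(r)=e^A(I+rB_0C)$. The polynomial $\det(I-E(r)\otimes E(r))$ does not vanish at $r=0$. It vanishes at each real $r$ for which $E(r)$ has an eigenvalue on the unit circle. So the assertion can fail only if $\eta$ belongs to a finite set, which includes 0 and does not depend on $V_s$.

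Fix $\eta$ in this set. If $\eta+p_1\equiv0$, then (\ref{per}) has no solution with $\mu>0$. Otherwise $D$ is a zero of the entire function
$$
\sigma_*p(t)+(\eta+p_1(t))(\psi_1-\sigma_*t).
$$
Both $p$ and $p_1$ are linear combinations of $1$ and the $e^{\lambda_jt}$. The functions $1$, $e^{\lambda_jt}$, $t$, $te^{\lambda_jt}$ are linearly independent, so the displayed function is not identically zero. There are therefore finitely many possible $D\in[0,1]$, and each determines $\mu$ by (\ref{per}).

\medskip
\textbf{Proof of Theorem~\ref{T2}:}
Let $S$ be the compact set of all $\xi=(y,z,v)$ such that $|y|\le\rho$, $|z|\le\rho$, the width $D+v$ is admissible for $x^0(0)+y$, and $z=e^Ay+b(v)$. Let $S_N$ be the compact set where all $g_j\ge0$. By (\ref{adm}) and (\ref{taylor}), $S\subset S_N$.

Conversely, if $\xi_N\in S_N$ and $N\to\infty$, then every limit point of $\xi_N$ lies in $S$. Indeed, in the limit $g_4\ge0$ gives the equation for $z$, the inequalities $g_{7+j}\ge0$ give the first condition in (\ref{adm}), and $g_6\ge0$ gives the second.

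\begin{lemma}\label{Lcert}
Let the mode be transversal. Let $V$ be a polynomial without constant and linear terms such that
\begin{equation}\label{dec}
V(y)-V(z)\ge2|\xi|^2,\qquad \xi\in S .
\end{equation}
Then (\ref{lmi}) holds with this $V$ for some $N$, $d$ and $H_j$.
\end{lemma}

\textbf{Proof of Lemma~\ref{Lcert}:}
The polynomial $p=V(y)-V(z)-|\xi|^2$ satisfies $p\ge|\xi|^2$ on $S$. Near the origin $S$ is an analytic manifold parametrized by $y$. Its tangent space at the origin is given by $l_1=0$, $l_2=0$, where
$$
l_1=z-e^Ay-b'(0)v,\qquad l_2=Ce^{AD}y-\gamma v .
$$
The quadratic part $p^{(2)}$ of $p$ is positive definite on this space. Hence there is $\Lambda>0$ for which the form
\begin{equation}\label{form}
p^{(2)}+\Lambda\bigl(|l_1|^2+D(1-D)\,l_2^2\bigr)
\end{equation}
is positive definite on $\mathbb R^{2m+1}$.

Put $p_N=p-\Lambda(g_4+g_5)$. This polynomial has no constant and linear terms, and its quadratic part tends to (\ref{form}) as $N\to\infty$. Its third derivatives are bounded near the origin uniformly in $N$. So there is $r_0>0$ such that $p_N>0$ for $0<|\xi|\le r_0$ and all large $N$.

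By the property of limit points noted above, $p\ge r_0^2/2$ on $S_N\cap\{|\xi|\ge r_0\}$ for large $N$. Also $g_4+g_5\le2\delta_N^2$ on $S_N$. We can thus fix $N$ so that $p_N>0$ on $S_N\setminus\{0\}$ and the quadratic part of $p_N$ is positive definite.

It remains to deal with the zero at the origin (cf.\ \cite{Mar06}). Write $p_N=\xi^\top Q(\xi)\xi$ with a symmetric polynomial matrix $Q$. Then $Q(0)\succ0$. Set
$$
Q_\kappa(\xi)=Q(\xi)+\kappa\,(|\xi|^2I-\xi\xi^\top).
$$
For $\xi\in S_N\setminus\{0\}$ the matrix in parentheses is positive semidefinite, its kernel is spanned by $\xi$, and $\xi^\top Q(\xi)\xi>0$. So at each point of $S_N$ we have $Q_\kappa\succ0$ for all large $\kappa$. By compactness and monotonicity in $\kappa$, one $\kappa$ serves for all points.

The sum $g_1+g_2+g_3$ has the form required in Lemma~\ref{LSH}. Hence $Q_\kappa=\sum g_jR_j^\top R_j$. Since $\xi^\top Q_\kappa\xi=p_N$, we obtain
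$$
p=\sum_jg_j\,|R_j\xi|^2+\Lambda(g_4+g_5),
$$
which is (\ref{lmi}) for large $d$. The lemma is proved.

\medskip
{\em (a) implies (b).} Choose $c_0\ge1$ and $\theta\in(0,1)$ with $\|e^{An}\|\le c_0\theta^n$. Since $|f-f^0|\le1$, every relaxed solution satisfies
$$
|y_n|\le c_0\theta^n|y_0|+\rho/2 .
$$
Let $n_0$ be the least $n$ with $c_0\theta^n|y_0|\le\rho/2$. For $n<n_0$, both $|y_n|$ and $\rho|v_n|$ are at most $2c_0\theta^n|y_0|$. Moreover, $|y_{n_0}|\le2c_0\theta^{n_0-1}|y_0|$.

For $n\ge n_0$ the point $\xi_n=(y_n,y_{n+1},v_n)$ lies in $S$, and (\ref{lmi}) gives $V(y_n)-V(y_{n+1})\ge|\xi_n|^2$. On the ball $|y|\le\rho$ we have $|V(y)|\le c_1|y|^2$ for some $c_1>1$. Therefore $\sum|\xi_n|^2<\infty$, $V(y_n)\to0$, and
$$
\sum_{i\ge n}|\xi_i|^2\le V(y_n)\le c_1|y_n|^2\le c_1|\xi_n|^2,\qquad n\ge n_0 .
$$
Each step thus reduces the sum on the left by a factor of at most $1-1/c_1$. Together with the estimates for $n\le n_0$, this proves (b) at the clock instants. For $n\le t\le n+1$ we use $|x(t)-x^0(t)|\le e^{\|A\|}(|y_n|+|B||v_n|)$.

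\medskip
{\em (b) implies (c).} Suppose that $\gamma=0$. Then $C\ne0$, and we can take $y_0=\varepsilon y_*$ with $Ce^{AD}y_*=1$. By (b), $v_0=O(\varepsilon)$. For small $\varepsilon$ the pulse is unsaturated, so $0=h(y_0,v_0)=\varepsilon+O(\varepsilon^2)$, which is impossible. Hence the mode is transversal. Letting $y_0\to0$ in (b), we get $\|J^n\|\le ce^{-\lambda n}$. The last assertion of (c) is contained in (b).

\medskip
{\em (c) implies (a).} For $\xi\in S$ with small $y$ we have $z=Jy+O(|y|^2)$ and $v=O(|y|)$. So there are a positive definite quadratic form $q$ and $r>0$ such that
$$
q(y)-q(z)\ge3|\xi|^2\quad\mbox{on}\quad S'=\{\xi\in S:\ q(y)<r\}.
$$
In particular, $q(z)\le r'$ on $S'$ for some $r'\in(0,r)$. The set $S''=S\setminus S'$ is compact.

Call a finite sequence in $\mathbb R^m$ an {\em $\varepsilon$-chain} if each pair of consecutive terms has the form $(y+a,z+a)$ with $(y,z,v)\in S''$ and $|a|\le\varepsilon$. For small $\varepsilon$ the lengths of $\varepsilon$-chains are bounded. Otherwise a diagonal passage to the limit would give a relaxed solution with $q(y_n)\ge r$ for all $n$, contrary to (c).

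Let $\ell(y)\ge0$ be the greatest number of steps in an $\varepsilon$-chain starting at $y$. This function is bounded and upper semicontinuous. It vanishes at distances greater than $\varepsilon$ from $\{q\ge r\}$, and
$$
\ell(y+a)\ge\ell(z+a)+1,\qquad (y,z,v)\in S'',\quad |a|\le\varepsilon .
$$
Let $W$ be the convolution of $\ell$ with a smooth probability density supported in $|a|\le\varepsilon$. Then $W$ is smooth, $W\ge0$, and $W(y)-W(z)\ge1$ on $S''$. For small $\varepsilon$ we have $W=0$ on $\{q\le r'\}$, so $W(y)-W(z)\ge0$ on $S'$.

Consequently, for large $\Lambda$ the function $V_0=q+\Lambda W$ satisfies $V_0(y)-V_0(z)\ge3|\xi|^2$ on $S$. Approximate $V_0$ by a polynomial in the $C^2$ norm on the ball $|y|\le\rho$, and discard the constant and linear terms. Since $V_0=q$ near the origin, this yields a polynomial $V$ with $|V(y)-V_0(y)|\le|y|^2$ on the ball. It satisfies (\ref{dec}), and Lemma~\ref{Lcert} gives (a).

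\medskip
{\em Condition (\ref{old}) implies (a).} We check that the averaging argument of \cite{GC98,Chu06} applies to every admissible width. Setting $Y=0$, $u=0$, $v=1$ in (\ref{old}) gives $\sigma_*>L_1$, so the mode is transversal.

Take $\xi\in S$ and the corresponding solution on $[0,1]$, with the width $\tau=D+v$. Put
$$
u(t)=\int_0^t(f-f^0-v)\,ds,\qquad Y=x-x^0-Bu .
$$
Then $Y'=AY+ABu+Bv$, $Y(0)=y$ and $Y(1)=z$. Let $a_1=\min\{\tau,D\}$ and $a_2=1-\max\{\tau,D\}$. The function $u$ is piecewise linear with the successive nodal values $0$, $-va_1$, $va_2$, $0$. Hence
$$
|u|\le|v|,\qquad \int_0^1u^2\,dt=\frac{v^2}3\,(a_1^2-a_1a_2+a_2^2)\le\frac{v^2}3 .
$$
By (\ref{adm}), $v\,(\sigma(\tau)-\sigma_1-\sigma_*\tau)\ge0$. Since $\sigma^0(D)=\sigma_1+\sigma_*D$, it follows that
$$
v\,CY(\tau)\ge(\sigma_*-L_1-|CB|)\,v^2 .
$$
Wirtinger's inequality on $[0,\tau]$ and on $[\tau,1]$ gives
\begin{align*}
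\int_0^1v\,[CY(\tau)-CY]\,dt&\le\varepsilon v^2+\frac1{4\varepsilon}\int_0^1[CY(\tau)-CY]^2dt\\
&\le\varepsilon v^2+\frac1{\pi^2\varepsilon}\int_0^1(CY')^2dt .
\end{align*}
These estimates add up to $\int_0^1F(Y,u,v)\,dt\le0$. Integrating (\ref{old}), we find
$$
y^\top Hy-z^\top Hz\ge\delta\int_0^1(|Y|^2+u^2+v^2)\,dt\ge\delta'|\xi|^2
$$
with $\delta,\delta'>0$ independent of $\xi$. The last step uses $\max|Y|^2\le2\int_0^1(|Y|^2+|Y'|^2)\,dt$. So a multiple of $y^\top Hy$ satisfies (\ref{dec}), and Lemma~\ref{Lcert} completes the proof.

\medskip
\textbf{Proof of Theorem~\ref{T3}:}
Sufficiency follows from Theorem~\ref{T2}. If $\psi_1\le0$, then $x\equiv0$, $\tau_n\equiv0$ is a solution, and no mode is globally asymptotically stable. So let $\psi_1>0$.

We say that a relaxed solution has {\em recurrent contacts} if it has contacts of one and the same type in infinitely many periods $n_1<n_2<\ldots$ with bounded gaps $n_{k+1}-n_k$. The next lemma is the central step. Using Ax's theorem to confine coincidences to a countable set is a familiar idea in the theory of exponential fields \cite{Kir10}.

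\begin{lemma}\label{Lcont}
Let $A$ be Hurwitz and satisfy (G), and let $\psi_1\ne0$. There are at most countably many $V_s>0$ for which some relaxed solution has recurrent contacts.
\end{lemma}

\textbf{Proof of Lemma~\ref{Lcont}:}
If $C=0$, there are no contacts. Otherwise we pass to the quotient by the unobservable subspace, which preserves $\Gamma$ and (G). So let the pair $(A,C)$ be observable.

Put $\zeta=\mu x(0)$ and $\Gamma_n(t)=\mu\Gamma(x(n),t)$. By (\ref{map}),
\begin{equation}\label{gam}
\begin{aligned}
\Gamma_n(t)&=Ce^{A(n+t)}\zeta+\mu(\psi_1-\sigma_*t)+P_n(t),\\
\Gamma_n'(t)&=CAe^{A(n+t)}\zeta-\mu\sigma_*+P_n'(t),
\end{aligned}
\end{equation}
where
$$
P_n(t)=C\Bigl[e^{At}-I+\sum_{i<n}e^{A(n+t-i)}(I-e^{-A\tau_i})\Bigr]A^{-1}B_0 .
$$
The matrix $A$ is diagonalizable. Hence $P_n(t)$, $P_n'(t)$ and the entries of $e^{A(n+t)}$ are Laurent polynomials, with constant complex coefficients, in $e^{\lambda_jt}$ and $e^{\lambda_j\tau_i}$.

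We need a property of the functions $\varphi(t)=Ce^{At}\hat\zeta$ with real $\hat\zeta\ne0$. By observability and (G), the dominant part of $\varphi$ comes from one real eigenvalue or from one conjugate pair. Thus
$$
\varphi(t)=e^{-at}\,[r\sin(\omega t+\vartheta)+\chi(t)],\qquad r\ne0,
$$
where $-a+i\omega$ is an eigenvalue, $\omega\ge0$, $\vartheta=\pi/2$ if $\omega=0$, and $\chi,\chi'\to0$ as $t\to+\infty$. Therefore, if $\varphi(t_k)=0$ and $t_k\to+\infty$, then
\begin{equation}\label{zeros}
\omega>0,\qquad \mathrm{dist}\,(\omega t_k+\vartheta,\ \pi\mathbb Z)\to0,\qquad \varphi'(t_k)\ne0\ \mbox{ for large }k .
\end{equation}

Take a relaxed solution with recurrent contacts at the instants $t_k=n_k+s_k$, $0\le s_k\le1$. We regard the contact equations as a linear system whose unknowns include $\zeta$ and $\mu$, and arrange that it has full column rank. Hats will mark the unknowns of the corresponding homogeneous system.

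Case (i). The contacts are clock contacts, so $s_k=0$. The equations $\Gamma_{n_k}(0)=0$ have the homogeneous system
\begin{equation}\label{h1}
Ce^{An_k}\hat\zeta+\psi_1\hat\mu=0,\qquad k=1,2,\ldots
\end{equation}
Letting $k\to\infty$ gives $\hat\mu=0$. Some positive integer $g$ occurs infinitely often among the gaps $n_{k+1}-n_k$. If $\hat\zeta\ne0$, then (\ref{zeros}) gives $\omega>0$ and $\omega g\in\pi\mathbb Z$, contrary to (G). So (\ref{h1}) has only the zero solution.

Case (ii). The contacts are tangential, and the system
\begin{equation}\label{h2}
CAe^{At_k}\hat\zeta-\sigma_*\hat\mu=0,\qquad k=1,2,\ldots,
\end{equation}
has only the zero solution. In this case we use the equations $\Gamma'_{n_k}(s_k)=0$, whose homogeneous system is (\ref{h2}).

Case (iii). The contacts are tangential, and (\ref{h2}) has a nonzero solution. Again $\hat\mu=0$, so (\ref{zeros}) holds for $\varphi(t)=Ce^{At}A\hat\zeta$. Shift the relaxed solution by $n_k$ periods and let $k\to\infty$. The states, widths, phases and gaps are bounded, so they all converge along a diagonal subsequence. The limit is a relaxed solution for the same $V_s$, with recurrent tangential contacts. We keep the same notation for it. By (\ref{zeros}), it satisfies $t_k-t_1\in(\pi/\omega)\mathbb Z$. Hence
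$$
s_k=s_1+d_k,\qquad d_k\in\mathbb Z+(\pi/\omega)\mathbb Z .
$$
Now the equations $\Gamma_{n_k}(s_k)=\Gamma'_{n_k}(s_k)=0$ are linear in $\zeta$, $\mu$ and the additional unknown $\eta=\mu s_1$. Their homogeneous system is
\begin{equation}\label{h3}
CAe^{At_k}\hat\zeta=\sigma_*\hat\mu,\qquad
Ce^{At_k}\hat\zeta+(\psi_1-\sigma_*d_k)\hat\mu=\sigma_*\hat\eta .
\end{equation}
Letting $k\to\infty$ gives $\hat\mu=0$ and then $\hat\eta=0$. So $Ce^{At}\hat\zeta$ has a multiple zero at every $t_k$, and $\hat\zeta=0$ by (\ref{zeros}).

In each case finitely many contacts, say those with $k\le k_0$, already give full column rank. Define the {\em pattern} to consist of the number of the case, the integers $n_1,\ldots,n_{k_0}$, the sets of indices $i<n_{k_0}$ with $\tau_i=0$ and with $\tau_i=1$, and in case (iii) the numbers $d_1,\ldots,d_{k_0}$. Since $\omega$ is the imaginary part of an eigenvalue of $A$, there are countably many possible patterns. It suffices to show that each occurs for at most countably many $\mu$.

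Fix a pattern. Let $X$ be the set of real vectors $\bigl(\mu,\zeta,(\tau_i)_{i<n_{k_0}},(s_k)_{k\le k_0}\bigr)$ that satisfy the following conditions.
\begin{itemize}
\item The saturated widths have their prescribed values, and $\Gamma_i(\tau_i)=0$ for all other $i<n_{k_0}$.
\item For $k\le k_0$ we have $\Gamma_{n_k}(s_k)=0$. In addition, $s_k=0$ in case (i), $\Gamma'_{n_k}(s_k)=0$ in cases (ii) and (iii), and $s_k=s_1+d_k$ in case (iii).
\item We have $\mu>0$, and the relevant system (\ref{h1}), (\ref{h2}) or (\ref{h3}), taken for $k\le k_0$, has full column rank.
\end{itemize}
The first two conditions are analytic equations, and the third is open. So $X$ is a real analytic subset of an open set. It is therefore a countable union of connected analytic manifolds \cite[Section~2]{BM88}. We shall show that $\mu$ is constant on every germ of an analytic curve in $X$. Then it is constant on each of these manifolds, and the lemma follows.

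On such a germ all coordinates are convergent power series in the parameter of the curve. Let $K$ be the field generated over $\mathbb C$ by all the series $e^{\lambda_j\tau_i}$ and $e^{\lambda_js_k}$. By (\ref{gam}), the linear system selected above has its coefficients and right-hand sides in $K$. One of its maximal minors is nonzero at the base point, and hence is nonzero in $K$. By Cramer's rule, $\mu$ and the components of $\zeta$ belong to $K$.

In the equations $\Gamma_i(\tau_i)=0$ and $\Gamma_{n_k}(s_k)=0$, all terms other than $\mu\sigma_*\tau_i$ and $\mu\sigma_*s_k$ are now known to lie in $K$. The saturated widths are constants. It follows that all $\tau_i$ and $s_k$ belong to $K$.

Remove the constant terms from the series $\lambda_j\tau_i$ and $\lambda_js_k$, and consider the additive group generated by the results. It is finitely generated and torsion free, so it has a basis $u_1,\ldots,u_r$ over $\mathbb Z$. These series are linearly independent over $\mathbb Q$ and belong to $K$. Moreover, $K=\mathbb C(e^{u_1},\ldots,e^{u_r})$. Thus
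$$
\mathbb C(u_1,\ldots,u_r,e^{u_1},\ldots,e^{u_r})=K
$$
has transcendence degree at most $r$. By Lemma~\ref{LAx}, this is possible only for $r=0$. Then $K=\mathbb C$ and $\mu$ is constant. The lemma is proved.

\medskip
We can now finish the proof of Theorem~\ref{T3}. Let $\mathcal E$ be the union of the exceptional sets of Theorem~\ref{T1} and Lemma~\ref{Lcont}. Let $V_s\notin\mathcal E$, and let the mode be globally asymptotically stable. We verify statement (c) of Theorem~\ref{T2}.

By Theorem~\ref{T1}, the mode is transversal and $J$ has no eigenvalue on the unit circle. An eigenvalue outside the circle would contradict Lyapunov stability. So the spectral radius of $J$ is less than one. Since the admissible width is unique near $x^0(0)$, this point has an open neighborhood $\mathcal U$ such that $y_n\to0$ for every relaxed solution that visits $\mathcal U$ at a clock instant.

Suppose that some relaxed solution never does so. Represent it by the bounded sequence $(x(n),\tau_n)_{n\ge0}$, and let $\Theta$ be the left shift. In the product topology the closure of its $\Theta$-orbit is a compact metrizable set, and it consists of relaxed solutions that avoid $\mathcal U$. By Zorn's lemma it contains a minimal nonempty closed set $\Omega$ with $\Theta\Omega\subset\Omega$.

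Every solution of (\ref{sys}) enters $\mathcal U$. So no element of $\Omega$ is a solution of (\ref{sys}), and by Section~\ref{relax} each element has a contact. For a given period and a given type, the elements with such a contact form a closed set. These countably many closed sets cover $\Omega$. By Baire's theorem one of them contains a nonempty relatively open subset $O$ of $\Omega$.

By minimality every orbit in $\Omega$ meets $O$. By compactness, finitely many of the sets $\Theta^{-j}O$ cover $\Omega$. Thus every orbit in $\Omega$ returns to $O$ with bounded gaps, and so has recurrent contacts. This contradicts $V_s\notin\mathcal E$. Hence (c) holds, and (\ref{lmi}) is feasible by Theorem~\ref{T2}.

\medskip
\textbf{Proof of Proposition~\ref{P1}:}
Let $U_\tau$ be the periodic response of (\ref{ex}) to pulses of constant width $\tau$. The $j$th Fourier coefficient of such pulses has modulus at most $1/(\pi|j|)$. Hence
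$$
|U_\tau'|\le\sum_{j\ne0}\frac{2k}{4\pi^2j^2-\alpha}\le\frac{2\pi^2k}{3(4\pi^2-\alpha)}<0.6 .
$$
Since $U_0\equiv0$ and $U_1\equiv20$, there is $D\in(0,1)$ with $U_D(D)+\sigma_*D=9.5$. The function $U_D(t)+\sigma_*t$ has slope at least $5.4$. So $U^0=U_D$ defines a mode with $\gamma\ge5.4$.

Put $\omega=(\alpha-\beta^2/4)^{1/2}<0.37$. Since $CB=0$, we have
$$
\det J=e^{-\beta},\qquad
\mathrm{tr}\,J=e^{-\beta/2}\Bigl(2\cos\omega-\frac{k\sin\omega}{\gamma\omega}\Bigr)\in(0,\,2e^{-\beta/2}).
$$
Thus both eigenvalues of $J$ have modulus $e^{-\beta/2}<1$.

It remains to prove $v_n\to0$ for every relaxed solution, since this implies $y_n\to0$. Shift time by $D$, so that the pulses of the mode end at the integers and those of the solution end at $t_n=n+v_n$. Put
$$
w=U-U^0,\quad f_d=f-f^0,\quad w_n=w(t_n),\quad \Delta_n=v_n-v_{n-1}.
$$
Then $w''+\beta w'+\alpha w=kf_d$, $|v_n|<1$ and $|\Delta_n|\le1$. Sums and $\ell^2$ norms are taken over $1\le n\le n_*$, and integrals and $L^2$ norms over $[t_0,t_{n_*}]$. The signs $\simeq$ and $\lesssim$ denote equality and inequality up to an additive term that is bounded as $n_*\to\infty$.

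Let $\phi(v)=\sigma_*v+U^0(v)-U^0(0)$, so that $\phi'\ge5.4$. By (\ref{adm}),
$$
(w_n+\phi(v_n))(v-v_n)\ge0,\qquad -D\le v\le1-D .
$$
The choices $v=0$ and $v=v_{n+1}$ give the usual sector and multiplier inequalities for a monotone nonlinearity (cf.\ \cite{ZF68}). These are $v_nw_n\le-5.4\,v_n^2$ and
\begin{equation}\label{zf}
\sum v_n(w_n-w_{n-1})\simeq-\sum\Delta_nw_{n-1}\le\sum\Delta_n\phi(v_{n-1})\lesssim-2.7\,\|\Delta\|^2 .
\end{equation}
The last step uses $\Delta_n\phi(v_{n-1})\le\int_{v_{n-1}}^{v_n}\phi\,dv-2.7\Delta_n^2$.

Multiply the equation for $w$ by $w$ and integrate. Since
$$
\int_n^{t_n}w\,dt=v_nw_n-\int_n^{t_n}(t-n)\,w'\,dt,
$$
we obtain
\begin{equation}\label{vir}
\alpha\|w\|^2\simeq\|w'\|^2+k\!\int\! f_dw\lesssim\|w'\|^2-5.4\,k\|v\|^2+\frac k{\sqrt3}\,\|v\|\,\|w'\| .
\end{equation}

For $0\le\theta\le1$ take the nodes $n+\theta v_n$. Between consecutive nodes set $Z_\theta(t)=\ell s(1-s)/2$, where $\ell=1+\theta\Delta_n$ is the length of the interval and $s\in[0,1]$ is the relative position of $t$ in it. Let $Q=Z_1-Z_0$, and put $\bar v(t)=v_{n-1}+s\Delta_n$ on $(t_{n-1},t_n)$. On this interval
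$$
t=n-1+s+\bar v,\qquad f_d=\lfloor t\rfloor-n+1,\qquad Q'=t-\lfloor t\rfloor-s .
$$
Hence $f_d=\bar v-Q'$ almost everywhere. Multiply the equation for $w$ by $w'/k$ and integrate by parts. As $\beta/k=5/44$ and $\int QQ'\simeq0$, this gives
\begin{equation}\label{en}
\frac5{44}\|w'\|^2\simeq\int\bar vw'+k\int Q\bar v-\int Q\,(\beta w'+\alpha w).
\end{equation}

We estimate the three terms in turn. Since $\bar v=v_n-(1-s)\Delta_n$ and $\ell\le2$, (\ref{zf}) yields
$$
\int\bar vw'\lesssim-2.7\,\|\Delta\|^2+\sqrt{2/3}\,\|\Delta\|\,\|w'\| .
$$

For the second term write $Q=(Z_1-\frac1{12})+(\frac1{12}-Z_0)$. Direct integration gives
$$
\int\Bigl(Z_1-\frac1{12}\Bigr)\bar v=\frac1{24}\sum(\Delta_n+\Delta_n^2)(v_n+v_{n-1})\lesssim\frac{\|\Delta\|^2}{12}.
$$
Next, $\frac1{12}-Z_0=\Pi''$, where $\Pi$ is the 1-periodic function equal to $t^2(1-t)^2/24$ on $[0,1]$. We have $|\Pi'|\le1/120$. Integration by parts gives $\int\Pi''\bar v\simeq-\sum\Delta_nm_n$. Here $m_n$ is the mean of $\Pi'$ over $[t_{n-1},t_n]$, or its value there if this interval is a point. By periodicity,
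$$
|\Pi(t_n)-\Pi(t_{n-1})|\le\min\{1+\Delta_n,\,|\Delta_n|\}/120 .
$$
The larger of $1+\Delta_n$ and $|\Delta_n|$ is at least $1/2$, so $|m_n|\le|\Delta_n|/60$. This bound also holds when $\Delta_n=-1$. Altogether $\int Q\bar v\lesssim\|\Delta\|^2/10$.

For the third term note that $\partial_\theta Z_\theta=\frac12[v_ns^2-v_{n-1}(1-s)^2]$. The integral of its square between two nodes is $\ell\,[(v_n^2+v_{n-1}^2)/24+\Delta_n^2/120]$, and $\ell\le1+\theta$. Therefore
$$
\|Q\|^2\le\int_0^1\|\partial_\theta Z_\theta\|^2d\theta\lesssim\frac{\|v\|^2}8+\frac{\|\Delta\|^2}{80}.
$$
Since $\int ww'\simeq0$, we also have
$$
-\int Q\,(\beta w'+\alpha w)\lesssim\frac94\|Q\|^2+\frac19\bigl(\beta^2\|w'\|^2+\alpha^2\|w\|^2\bigr).
$$

Substitute these estimates and (\ref{vir}) into (\ref{en}), rounding all coefficients upward:
\begin{align*}
\frac5{44}\|w'\|^2\lesssim{}&0.0356\,\|w'\|^2+\bigl(0.817\,\|\Delta\|\,\|w'\|-2.33\,\|\Delta\|^2\bigr)\\
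&+\bigl(0.0372\,\|v\|\,\|w'\|-0.066\,\|v\|^2\bigr).
\end{align*}
The two expressions in parentheses are at most $0.0717\|w'\|^2$ and $0.0053\|w'\|^2$. Since $0.0356+0.0717+0.0053=0.1126<5/44$, the norm $\|w'\|$ stays bounded as $n_*\to\infty$. By (\ref{vir}), so does $\|v\|$. Thus $v_n\to0$, and statement (c) holds.

\section{Conclusion}

For an unsaturated mode of a buck converter with a Hurwitz linear part, the LMIs (\ref{lmi}) need a weaker hypothesis than the criterion of \cite{Chu06} and give global exponential stability. Under assumption (G), and apart from at most countably many input voltages, they detect every globally asymptotically stable mode. We have not determined whether (G) can be dropped, or how large the orders $N$ and $d$ must be.

\end{document}
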